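# Competing against the best linear filter when the noise covariance is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^n$ is observed in correlated noise, and $M$ linear filters are available to denoise it. Existing oracle inequalities with leading constant one restrict the matrices of the filters and need the noise covariance $\Sigma$, or an estimate of it built from many observations. We remove both requirements. From $O(\log(M/\delta))$ recordings of the noise alone, in any dimension, we build an aggregate whose loss exceeds that of the best filter by at most $C\|\Sigma\|_{\rm op}\log(M/\delta)/n$ with probability $1-\delta$. The matrices, the signal and $\Sigma$ are arbitrary, so nearest neighbor filters are covered in every metric. More generally, the recordings yield a substitute for an independent validation sample. With a fixed number $N$ of Gaussian recordings, the residual term grows like $\delta^{-2/N}$. This exponent cannot be improved, even for two nearest neighbor filters.

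**Keywords:** aggregation, correlated noise, linear smoothers, oracle inequalities

## 1 Introduction

Many denoising methods multiply the data vector $Y$ by a matrix $A$. Nearest neighbor averages, splines and spectral cut-offs are examples. The usual way to compare such filters is to add a multiple of $\operatorname{Tr}(\Sigma A)$ to their residual sums of squares. When the noise is correlated, the $n\times n$ matrix $\Sigma$ is seldom known, and learning it can be much harder than denoising. This paper asks how much must be known about the noise in order to do as well as the best filter in a family.

Dalalyan and Salmon [7] set this goal for nearest neighbor filters under a general covariance. They sought a leading constant equal to one and a residual term of order $\|\Sigma\|_{\rm op}\log(M)/n$, whatever the metric. For unknown $\Sigma$, they proposed to plug in an estimate $\widehat\Sigma$ obtained from repeated measurements or from recordings of pure noise [7, Remark 5], [8, Section 3.1].

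Two obstacles remain. First, their residual term then involves $\|\widehat\Sigma\|_{\rm op}$, so that the desired rate takes of order $n$ recordings even when the noise happens to be white. Second, their inequality for symmetrized filters needs an extra assumption that nearest neighbor filters can violate (Section 2.3). The later bound of Bellec [3] depends on the spectral norms of the filters, which can be of order $\sqrt n$ for nearest neighbors.

We show that the goal can be reached for all matrices and all covariances, with a number of recordings that is logarithmic in $M$ and does not depend on $n$. The guarantee holds with high probability, and the benchmark is the smallest loss actually incurred by a filter. The strategy is given in Figure 1.

> **Input:** data $Y$, noise recordings $Z_1,\dots,Z_m$, and filters $\hat f_\lambda=A_\lambda Y+b_\lambda$, $\lambda=1,\dots,M$.
>
> **Output:** an estimator $\hat f$.
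>
> **Parameter:** a seminorm $|\cdot|_*$ on $\mathbb R^n$, by default the Euclidean norm.
>
> **Strategy:**
> 1. For each pair $\lambda<\mu$, put $B=A_\mu-A_\lambda$ and $D=\hat f_\mu-\hat f_\lambda$. Among the vectors $\zeta=\sum_{r\le m}\alpha_rZ_r$ with $\|\alpha\|=1$, choose one that minimizes $|B\zeta|_*$.
> 2. Set $T_D=\langle Y,D\rangle-\langle\zeta,B\zeta\rangle$.
> 3. Minimize $t\ge0$ over $(y,t)$ subject to $|\langle y,D\rangle-T_D|\le t|D|_*$ for all pairs. Let $\widetilde Y$ be an optimal $y$, or $Y$ if the program is infeasible.
> 4. Return $\hat f=\sum_\lambda\hat\theta_\lambda\hat f_\lambda$, where the probability vector $\hat\theta$ minimizes
> $$\tfrac12\Big\|\widetilde Y-\sum_\lambda\theta_\lambda\hat f_\lambda\Big\|^2+\tfrac12\sum_\lambda\theta_\lambda\|\widetilde Y-\hat f_\lambda\|^2 .$$

**Fig. 1.** Aggregation of linear filters from a few noise recordings.

The new ingredient is Step 1. Comparing two filters amounts to estimating $\langle f,D\rangle$, where $f$ is the signal. The quantity $\langle Y,D\rangle$ has bias $\operatorname{Tr}(\Sigma B)$. When a few large singular values dominate, however, subtracting even the exact bias can leave an error far larger than $\|D\|$. We therefore use the combination of recordings on which the two filters disagree least. This neutralizes the leading singular directions without estimating them. Those directions are too few to cause much overfitting, and the contribution of the others concentrates.

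Sharp oracle inequalities without sample splitting were obtained for projections in [12], for classes of symmetric matrices in [8,5], and for matrices of bounded spectral norm in [3]. Peng [14] recently treated convex and linear aggregation, also under conditions on the matrices. An unknown scalar variance is handled in [1,2], with leading constants larger than one.

Several of our tools are borrowed. Step 4 is $Q$-aggregation [16,6], and Step 3 is a minimum distance fit in the spirit of [10]. Estimating the trace of a smoother by applying it to noise goes back to Girard [9]. Treating the leading singular directions separately is standard in randomized linear algebra [11] and underlies the trace estimator Hutch++ [13]. That method multiplies the matrix by vectors of its own choosing, which is impossible here because $\Sigma$ is unknown.

*Outline.* Section 2 describes the model and the limits of earlier bounds. Section 3 states the results, Section 4 gives two applications, and Section 5 lists open questions. The proofs are in the Appendix.

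## 2 Notation and background

We observe
$$Y=f+\xi\in\mathbb R^n,$$
together with *recordings* $Z_1,\dots,Z_N$. These are independent copies of $\xi$, independent of $Y$. The signal $f$ is arbitrary. We use the following model for the noise.

**[N]** We have $\xi=Sg$, where $S$ is an unknown deterministic matrix with $n$ rows. The coordinates of $g$ are independent, centered, of unit variance, and satisfy $\mathbb E\exp(g_i^2/K^2)\le2$.

The covariance $\Sigma=SS^\top$ may be singular. Every centered Gaussian vector satisfies [N] with $K=2$.

Recordings can be made by running the measuring device on a known signal. In the Gaussian case they have two other sources. If $\Sigma$ is known, they can be simulated. If $Y$ is the mean of $N+1$ independent and identically distributed measurements, then $N$ orthonormal contrasts of these measurements, divided by $\sqrt{N+1}$, are recordings. In that case the filters use all the measurements.

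We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_n^2=\|\cdot\|^2/n$. The spectral and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and may change from line to line.

### 2.1 Oracle inequalities

We are given $M\ge2$ filters $\hat f_\lambda=A_\lambda Y+b_\lambda$, with $A_\lambda$ and $b_\lambda$ deterministic. We seek an estimator such that, with high probability,
$$\|\hat f-f\|_n^2\le\min_\lambda\|\hat f_\lambda-f\|_n^2+R_n. \tag{1}$$
The inequality is called sharp because the minimum has coefficient one. Since the minimum is taken for each realization of the data, (1) compares $\hat f$ with every rule for selecting $\lambda$, including rules that know $f$. A residual term of order $\sigma^2\log(M)/n$ is unavoidable in general, even for Gaussian noise with known covariance $\sigma^2I_n$ [18], [3, Proposition 2.1].

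### 2.2 Nearest neighbor filtering

Suppose that $Y_i$ is attached to a point $x_i$ of a metric space. The kNN filter estimates $f_i$ by the mean response at the $k$ points closest to $x_i$, with ties broken by index. Its leave-one-out version excludes $x_i$ from the search.

The matrix of this filter can have a large norm, because one point can be a neighbor of many others. If the design consists of the origin and $n-1$ orthonormal vectors, the matrix for $k=2$ has a column with all entries equal to $1/2$. Its norm is then at least $\sqrt n/2$.

### 2.3 General linear smoothing

For Gaussian noise with known covariance $\sigma^2I_n$, Theorem 2.1 of [3] gives (1) with $R_n$ of order $(1+\phi^2)\sigma^2\log(M/\delta)/n$, where
$$\phi=\max_{\lambda,\mu}\|A_\lambda-A_\mu\|_{\rm op}.$$
For the kNN filters on the design above, this term does not tend to zero. Under white noise, one may first replace each matrix by a contraction whose risk is no larger [4]. That replacement relies on the form of $\Sigma$ and controls only expected losses.

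The bounds in [7,8] have residual term at least $4\,\mathbb E\|\widehat\Sigma\|_{\rm op}\log(M)/n$ for the uniform prior. The sample covariance of $N$ recordings has rank at most $N$, so $\mathbb E\|\widehat\Sigma\|_{\rm op}\ge\operatorname{Tr}(\Sigma)/N$. For $N\le4\log M$, the residual term is thus at least the risk of the raw data $Y$.

Moreover, Theorem 1 of [7] and Theorem 2 of [8] do not hold as stated. For a single kNN matrix $A$ and $\Sigma=I_n$, they assert that $\widetilde A=A+A^\top-A^\top A$ has no larger risk than $A$. Take the four corners of a square in cyclic order, $k=3$ and $f=(1,-1,1,-1)^\top$. Then $Af=-f/3$ and $\widetilde Af=-7f/9$, so
$$\mathbb E\|\widetilde AY-f\|_n^2\ge\frac{256}{81}>\frac{16}{9}+\frac13=\mathbb E\|AY-f\|_n^2 .$$
The proof in [7] requires $\|Y-\widetilde AY\|\le\|Y-AY\|$ for all $Y$, which amounts to $\|I_n-A\|_{\rm op}\le1$.

## 3 Main results

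**Theorem 1.** *Assume [N]. Let the filters be arbitrary, let $m\ge1$, and run the strategy of Figure 1 with the Euclidean norm. With probability at least $1-CM^2e^{-cm}$,*
$$\|\hat f-f\|_n^2\le\min_\lambda\|\hat f_\lambda-f\|_n^2+\frac{C\|\Sigma\|_{\rm op}\,m}{n}.$$
*In particular, for $\delta\in(0,1)$, a number of recordings of order $\log(M/\delta)$ gives (1) with probability at least $1-\delta$ and*
$$R_n=\frac{C\|\Sigma\|_{\rm op}\log(M/\delta)}{n}.$$

The strategy has no temperature parameter and uses no bound on $\Sigma$. It requires one $m\times m$ eigenvalue problem per pair, one linear program and one convex quadratic program. For Gaussian noise with known covariance, the theorem removes $\phi$ from the bound of [3] and keeps the same benchmark.

The factor $\|\Sigma\|_{\rm op}$ is pessimistic when the filters differ only in directions where the noise is weak. To adapt to this, we use $m'$ further recordings and set
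$$|v|_*^2=\frac1{m'}\sum_{r=m+1}^{m+m'}\langle Z_r,v\rangle^2 . \tag{2}$$
Note that Steps 1–3 make sense for any list of affine functions of $Y$.

**Theorem 2.** *Assume [N]. Let $D_j=B_jY+b_j$, $j=1,\dots,J$, with arbitrary deterministic $B_j$ and $b_j$. Apply Steps 1–3 to this list, with the seminorm (2) and $m'\ge Cm$. With probability at least $1-CJe^{-cm}$, for all $j$,*
$$|\langle\widetilde Y-f,D_j\rangle|\le C\sqrt m\,\|\Sigma^{1/2}D_j\|,\qquad \tfrac12\|\Sigma^{1/2}D_j\|\le|D_j|_*\le\tfrac32\|\Sigma^{1/2}D_j\|. \tag{3}$$
*If the list consists of the differences of the filters, then on the same event, for every $\lambda$,*
$$\|\hat f-f\|^2\le\|\hat f_\lambda-f\|^2+\max_\mu\Big\{C\sqrt m\,\|\Sigma^{1/2}(\hat f_\mu-\hat f_\lambda)\|-\tfrac12\|\hat f_\mu-\hat f_\lambda\|^2\Big\}. \tag{4}$$

To interpret (3), imagine that an independent copy $Y'$ of $Y$ were available. Given $Y$, the error $\langle Y'-f,D_j\rangle$ would have standard deviation $\|\Sigma^{1/2}D_j\|$, and a union bound would cost a factor of order $\sqrt{\log(J/\delta)}$. Up to a constant, $\widetilde Y$ offers the same guarantee. Yet it is built from $Y$ itself and from recordings that contain no signal.

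*Remark 1.* Theorem 2 also gives simultaneous confidence intervals for the differences of losses $\|\hat f_\mu-f\|^2-\|\hat f_\lambda-f\|^2$. They are centered at $\|\hat f_\mu-\widetilde Y\|^2-\|\hat f_\lambda-\widetilde Y\|^2$ and have the observable half-width $C\sqrt m\,|\hat f_\mu-\hat f_\lambda|_*$.

*Remark 2.* Some information about the noise is necessary. The law of $Y$ is the same when $f=0$ and $\xi\sim\mathcal N(0,I_n)$ as when $f\sim\mathcal N(0,I_n)$ and $\xi=0$. The two corresponding risks of an estimator based on $Y$ alone sum to at least $1/2$. The best kNN filter has risk $1/n$ in the first case and $0$ in the second.

The next theorem describes what happens when recordings are scarce.

**Theorem 3.** *Let the noise be Gaussian. The constants below are absolute.*

*(i) For all $m\ge1$ and $\delta\in(0,1)$, the estimator of Theorem 1 satisfies (1) with probability at least $1-\delta$ and*
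$$R_n=\frac{C\|\Sigma\|_{\rm op}}{n}\;m\,\Big(\frac{M^2}{\delta}\Big)^{2/m}.$$
*For $m=2+\lceil\log M\rceil$,*
$$\mathbb E\|\hat f-f\|_n^2\le\mathbb E\min_\lambda\|\hat f_\lambda-f\|_n^2+\frac{C\|\Sigma\|_{\rm op}\log M}{n}.$$

*(ii) Let $N\ge1$ and $0<\delta\le e^{-4N}$. There exist $n$ and two metrics on $n$ points whose leave-one-out 1NN filters $\hat f_1,\hat f_2$ have the following property. For every estimator $\hat f$ based on $Y$ and $N$ recordings, there are $f$ and $\Sigma$ such that*
$$\mathbb P\Big(\|\hat f-f\|_n^2>\min_{\lambda=1,2}\|\hat f_\lambda-f\|_n^2+\frac{c\|\Sigma\|_{\rm op}}{n}\,N^{-4}\,\delta^{-2/N}\Big)>\delta .$$

For two filters and fixed $N$, the optimal residual term therefore grows exactly like $\delta^{-2/N}$. This is the growth of a squared Student quantile with $N$ degrees of freedom. By (ii), a residual term of order $\|\Sigma\|_{\rm op}\log(1/\delta)/n$ requires at least of order $\log(1/\delta)/\log\log(1/\delta)$ recordings. By (i), $\lceil\log(2/\delta)\rceil$ recordings suffice.

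The lower bound uses matrices of large norm. When $\phi$ is bounded, two measurements of the signal are enough, and [N] can be dropped. The criterion below is a corrected form of the cross-validation over replicates of [15].

**Proposition 1.** *Let $Y'=f+\xi'$ and $Y''=f+\xi''$ be independent. Assume that $\mathbb Ee^{\langle v,\xi'\rangle}$ and $\mathbb Ee^{\langle v,\xi''\rangle}$ are at most $e^{\nu^2\|v\|^2/2}$ for all $v$. Put $Y=(Y'+Y'')/2$ and $Z=(Y'-Y'')/2$. Perform Step 4 with $\widetilde Y=Y$, after adding $2\sum_\lambda\theta_\lambda\langle Z,A_\lambda Z\rangle$ to the criterion. Then (1) holds with probability at least $1-\delta$ and*
$$R_n=(16+6\phi)\,\nu^2\log(4M^2/\delta)/n .$$

## 4 Examples

*Choosing the neighbors and the metric.* Given $L$ arbitrary metrics, consider the $Ln$ filters with $k=1,\dots,n$. Under Gaussian noise, Theorem 3 gives an expected excess loss of at most $C\|\Sigma\|_{\rm op}\log(Ln)/n$ from $2+\lceil\log(Ln)\rceil$ recordings. This is the rate sought in [7], obtained without knowing $\Sigma$.

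One can also compete against all Mahalanobis metrics on $\mathbb R^p$ at once. The neighbor rankings are determined by the signs of at most $n^3$ linear forms in the matrix of the metric. There are at most $(2n^3+1)^{p^2}$ sign patterns. Hence $O(p^2\log n)$ recordings give the residual term $C\|\Sigma\|_{\rm op}\,p^2\log(n)/n$.

*Inverse problems.* Suppose that $\kappa^{-1}\Lambda\preceq\Sigma\preceq\Lambda$, where $\Lambda=\operatorname{diag}(\varepsilon^2i^{2\gamma})$ and $\gamma\ge0$. None of $\varepsilon,\gamma,\kappa$ is known, and $\Sigma$ need not be diagonal. Let $\hat f_k=(Y_1,\dots,Y_k,0,\dots,0)^\top$ for $k=1,\dots,n$. With probability at least $1-Cn^2e^{-cm}$, the estimator of Theorem 2 satisfies
$$\|\hat f-f\|^2\le\min_k\big\{\|\hat f_k-f\|^2+C'm\,\varepsilon^2(k+m)^{2\gamma}\big\}, \tag{5}$$
where primed constants depend on $K,\kappa,\gamma$. The variance of $\hat f_k$ is of order $\varepsilon^2k^{2\gamma+1}$, so the residual term is negligible once $k\gg m$.

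To check (5), put $D=\hat f_l-\hat f_k$. Then $\|\Sigma^{1/2}D\|\le\varepsilon\max(k,l)^\gamma\|D\|$. If $l\le\max(2k,C'm)$, maximizing the bracket in (4) over $\|D\|$ gives the stated bound. For larger $l$, the vector $D$ contains the block $(Y_i)_{l/2<i\le l}$. By inequality (8) of the Appendix, with probability at least $1-Cne^{-m}$ each such block has norm at least $\varepsilon l^\gamma(c'\sqrt l-C\sqrt m)$. The bracket is then nonpositive, provided $C'$ is large enough.

## 5 Conclusion and outlook

The best of $M$ linear filters can be matched at the classical rate with no condition on the matrices and no estimate of the covariance. Logarithmically many noise recordings are enough, and they provide the accuracy of a validation sample.

Three questions remain open. Our upper and lower bounds on the number of recordings differ by a factor $\log\log(1/\delta)$. We have shown that this number must grow with $1/\delta$, but not that it must grow with $M$. Finally, our results concern finite families, and a version for arbitrary priors with a Kullback–Leibler residual term would be of interest.

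## A Proofs

### Concentration inequalities

Let $g$ be as in [N], and let $w$ and $W$ be deterministic. For $y>0$, each of the following holds with probability at least $1-Ce^{-y}$:
$$|\langle w,g\rangle|\le C\sqrt y\,\|w\|, \tag{6}$$
$$|\langle g,Wg\rangle-\operatorname{Tr}W|\le C\big(\sqrt y\,\|W\|_F+y\|W\|_{\rm op}\big), \tag{7}$$
$$\|w\|+\|W\|_F\le2\|w+Wg\|+C\sqrt y\,\|W\|_{\rm op}. \tag{8}$$
The first is Hoeffding's inequality, and the second is the Hanson–Wright inequality [17, Theorem 1.1]. For the third, expand $\|w+Wg\|^2$ and apply (6) to $W^\top w$ and (7) to $W^\top W$. This gives
$$\|w+Wg\|^2\ge\tfrac12\big(\|w\|^2+\|W\|_F^2\big)-Cy\|W\|_{\rm op}^2,$$
which implies (8).

Let the $m$ columns of $G$ be independent copies of $g$. For a unit vector $\alpha$, the vector $G\alpha$ satisfies the assumptions on $g$, with $K$ multiplied by an absolute constant. The unit sphere of $\mathbb R^m$ has a $1/4$-net with at most $9^m$ points. The maximum modulus of a quadratic form on the sphere is at most twice its maximum modulus on the net. So for $y\ge m$, with probability at least $1-Ce^{-y}$,
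$$\sup_{\|\alpha\|=1}|\langle G\alpha,WG\alpha\rangle-\operatorname{Tr}W|\le C\big(\sqrt y\,\|W\|_F+y\|W\|_{\rm op}\big). \tag{9}$$
Applying (7) and (9) to $W^\top W$ gives, with probability at least $1-Ce^{-y}$,
$$\|Wg\|+\|WG\|_{\rm op}\le C\big(\|W\|_F+\sqrt y\,\|W\|_{\rm op}\big). \tag{10}$$

### Two auxiliary results

The first lemma is the core of the paper. Its bounds involve no norm of $Q$.

**Lemma 1.** *Let $H$ and $Q$ be matrices of the same size with $\|H\|_{\rm op}\le1$. Let $g$ and $G$ be independent and as above, and let $d=a+Qg$ with $a$ deterministic. Define*
$$\mathcal A=\Big\{\alpha:\ \|\alpha\|=1,\ \ \|QG\alpha\|\le3\min_{\|\alpha'\|=1}\|QG\alpha'\|\Big\},$$
$$\Delta=\sup_{\alpha\in\mathcal A}\big|\langle Hg,d\rangle-\langle HG\alpha,QG\alpha\rangle\big|.$$

*(a) With probability at least $1-Ce^{-cm}$, we have $\Delta\le C\sqrt m\,\|d\|$.*

*(b) If $g$ is Gaussian, then $\mathbb P(\Delta>t\|d\|)\le(C\sqrt m/t)^m$ for all $t>0$.*

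*Proof.* We may assume that both dimensions of $Q$ are at least $m$, by padding $H,Q,a$ with zeros and $g,G$ with independent Gaussian entries. Write the singular value decomposition $Q=\sum_is_iu_iv_i^\top$, with $s_1\ge s_2\ge\cdots$. Let $P$ and $R$ be the projectors onto the spans of $u_1,\dots,u_m$ and of $v_1,\dots,v_m$. Set
$$Q_0=(I-P)Q=Q(I-R),\qquad s=s_m,\qquad F=\|Q_0\|_F,\qquad\tau=\operatorname{Tr}(H^\top Q_0),$$
$$h=(I-R)g,\qquad a_0=(I-P)a,\qquad d_0=(I-P)d=a_0+Q_0h .$$
Note that $\|Q_0\|_{\rm op}\le s$. We have
$$\langle Hg,d\rangle=\langle PHg,d\rangle+\langle HRg,d_0\rangle+\langle Hh,d_0\rangle,$$
$$\langle HG\alpha,QG\alpha\rangle=\langle PHG\alpha,QG\alpha\rangle+\langle HG\alpha,Q_0G\alpha\rangle .$$
Therefore
$$\Delta\le\big(\|PHg\|+\|Rg\|\big)\|d\|+\Delta_0, \tag{11}$$
where
$$\Delta_0=|\langle Hh,d_0\rangle-\tau|+\sup_{\|\alpha\|=1}|\langle HG\alpha,Q_0G\alpha\rangle-\tau|+3\|PHG\|_{\rm op}\min_{\|\alpha\|=1}\|QG\alpha\| .$$
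The variable $\Delta_0$ depends only on $(h,G)$.

Fix $y\ge m$ and put $\omega=\|a_0\|+F+s\sqrt y$. We claim that each of the three terms of $\Delta_0$ is at most $C\sqrt y\,\omega$ with probability at least $1-Ce^{-y}$.

For the first term, write
$$\langle Hh,d_0\rangle=\langle g,(I-R)H^\top a_0\rangle+\langle g,(I-R)H^\top Q_0\,g\rangle .$$
The matrix in the last expression has trace $\tau$, because $Q_0(I-R)=Q_0$. So (6) and (7) apply. For the second term, use (9) with $W=H^\top Q_0$.

For the third term, $\|PH\|_F\le\sqrt m$ and (10) give $\|PHG\|_{\rm op}\le C\sqrt y$. Next, the $m-1$ linear equations $\langle v_i,G\alpha\rangle=0$, $i<m$, have a unit solution $\alpha\in\mathbb R^m$. It satisfies $QG\alpha=Q_1G\alpha$, where $Q_1=\sum_{i\ge m}s_iu_iv_i^\top$. Since $\|Q_1\|_F\le F+s$ and $\|Q_1\|_{\rm op}=s$, inequality (10) gives
$$\min_{\|\alpha\|=1}\|QG\alpha\|\le\|Q_1G\|_{\rm op}\le C\omega .$$
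This proves the claim.

Applying (8) to $d_0=a_0+Q_0g$ gives $\omega\le2\|d_0\|+Cs\sqrt y$ with probability at least $1-Ce^{-y}$. Hence there is a constant $C_1$ such that, for every $y\ge m$, the inequality
$$\Delta_0\le C_1\big(\sqrt y\,\|d_0\|+ys\big) \tag{12}$$
holds with probability at least $1-Ce^{-y}$.

It remains to compare $s$ with $\|d\|$. If $s=0$, the term $ys$ vanishes and no comparison is needed. If $s>0$, put $w=\sum_{i\le m}s_i^{-1}\langle u_i,a\rangle v_i$. Then
$$\|d\|\ge\|Pd\|\ge s\,\|w+Rg\|. \tag{13}$$

(a) Apply (8) with $W=R$ and $y=cm$ for a small $c$. It shows that $\|w+Rg\|\ge\sqrt m/4$ with probability at least $1-Ce^{-cm}$. On that event, $ms\le4\sqrt m\,\|d\|$. By (10), $\|PHg\|+\|Rg\|\le C\sqrt m$ with probability at least $1-Ce^{-m}$. We conclude from (11) and from (12) with $y=m$.

(b) Let $y_*$ be the smallest integer $y\ge m$ for which (12) holds. Then $\mathbb P(y_*>y)\le Ce^{-y}$ for integers $y\ge m$, so $\mathbb Ey_*^m\le(Cm)^m$. By (11),
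$$\Delta\le U\|d\|+C_1y_*s,\qquad U=\|PHg\|+\|Rg\|+C_1\sqrt{y_*}\,.$$
Both norms in $U$ are stochastically dominated by a $\chi_m$ variable. Hence $\mathbb EU^m\le(C\sqrt m)^m$, and Markov's inequality gives $\mathbb P(U>t/2)\le(C\sqrt m/t)^m$.

Now let $s>0$. The variable $y_*$ is a function of $(h,G)$, so it is independent of $Rg$. On the range of $R$, the density of $w+Rg$ is at most $(2\pi)^{-m/2}$. A ball of radius $r$ in that space has volume at most $(2\pi e/m)^{m/2}r^m$. Conditioning on $y_*$ and using (13), we obtain
$$\mathbb P\big(C_1y_*s>t\|d\|/2\big)\le\mathbb E\Big(\frac{2\sqrt e\,C_1y_*}{t\sqrt m}\Big)^m\le\Big(\frac{C\sqrt m}{t}\Big)^m .$$
Adding the two probabilities proves (b). $\square$

The second lemma is the deterministic inequality behind $Q$-aggregation; see [6] and [3, Proposition 3.2]. We recall its proof.

**Lemma 2.** *Let $e_1,\dots,e_M$ be real numbers and write $\hat f_\theta=\sum_\mu\theta_\mu\hat f_\mu$. Suppose that $\hat\theta$ minimizes*
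$$\Phi(\theta)=\tfrac12\|\hat f_\theta-f\|^2+\tfrac12\sum_\mu\theta_\mu\|\hat f_\mu-f\|^2-2\sum_\mu\theta_\mu e_\mu$$
*over probability vectors. Then, for every $\lambda$,*
$$\|\hat f_{\hat\theta}-f\|^2\le\|\hat f_\lambda-f\|^2+\max_\mu\Big\{2(e_\mu-e_\lambda)-\tfrac12\|\hat f_\mu-\hat f_\lambda\|^2\Big\}.$$

*Proof.* By first-order optimality, the value of $\Phi$ at the vertex $\lambda$ is at least $\Phi(\hat\theta)+\frac12\|\hat f_{\hat\theta}-\hat f_\lambda\|^2$. For every vector $z$,
$$\sum_\mu\hat\theta_\mu\|\hat f_\mu-z\|^2=\|\hat f_{\hat\theta}-z\|^2+\sum_\mu\hat\theta_\mu\|\hat f_\mu-\hat f_{\hat\theta}\|^2 .$$
Using this identity with $z=f$ and with $z=\hat f_\lambda$ gives the assertion, with the $\hat\theta$-average in place of the maximum. $\square$

Up to an additive constant, the criterion of Step 4 is $\Phi$ with $e_\mu=\langle\widetilde Y-f,\hat f_\mu\rangle$.

### Proof of Theorems 1, 2 and 3(i)

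Write $(Z_1,\dots,Z_m)=SG$. For $D=BY+b$,
$$T_D-\langle f,D\rangle=\langle\xi,D\rangle-\langle\zeta,B\zeta\rangle . \tag{14}$$
Suppose that $|T_D-\langle f,D\rangle|\le t|D|_*$ for all $D$ in the list. Then $(f,t)$ is feasible in Step 3, and the triangle inequality gives
$$|\langle\widetilde Y-f,D\rangle|\le2t|D|_*\quad\text{for all }D\text{ in the list}. \tag{15}$$

*The Euclidean norm.* By (15) and Lemma 2, inequality (1) holds with $R_n=8t^2/n$. Put $\sigma^2=\|\Sigma\|_{\rm op}$. If $\sigma=0$, we may take $t=0$. Otherwise, apply Lemma 1 with
$$H=S/\sigma,\qquad Q=BS,\qquad a=Bf+b .$$
Then $d=D$, and the vector $\alpha$ chosen in Step 1 belongs to $\mathcal A$. So the modulus of (14) is at most $\sigma\Delta$.

Part (a) and a union bound over the pairs allow $t=C\sigma\sqrt m$, which proves Theorem 1. Part (b) allows $t=C\sigma\sqrt m\,(M^2/\delta)^{1/m}$ with probability at least $1-\delta$, which proves the first claim of Theorem 3(i). That claim shows that, for $u>1$, the excess loss exceeds $Cu\,\sigma^2mM^{4/m}/n$ with probability at most $u^{-m/2}$. For $m=2+\lceil\log M\rceil$ we have $m\ge3$ and $M^{4/m}\le e^4$. Integrating over $u$ gives the bound in expectation.

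*The seminorm (2).* Apply Lemma 1 with
$$H=I,\qquad Q=S^\top BS,\qquad a=S^\top(Bf+b).$$
Now $d=S^\top D$, so $\|d\|=\|\Sigma^{1/2}D\|$. Condition on $(g,G)$, and let $E$ be the span of $d$ and of the columns of $QG$. Its dimension is at most $m+1$.

Write $Z_r=Sg^{(r)}$ for $r>m$. For a unit vector $w\in E$, the variables $\langle g^{(r)},w\rangle$ are independent, centered, sub-Gaussian and of unit variance. Apply (7) to them with $W=I_{m'}$, and use a $1/4$-net of the unit sphere of $E$. With probability at least $1-Ce^{-m}$,
$$\sup_{w\in E,\ \|w\|=1}\Big|\frac1{m'}\sum_{r=m+1}^{m+m'}\langle g^{(r)},w\rangle^2-1\Big|\le C\Big(\sqrt{\frac m{m'}}+\frac m{m'}\Big)\le\frac34,$$
provided $m'/m$ is large enough.

On this event, $\frac12\|S^\top v\|\le|v|_*\le\frac32\|S^\top v\|$ for $v=D$ and for every $v=BSG\alpha$. This is the second assertion of (3), and it also shows that the minimizer of Step 1 lies in $\mathcal A$. By Lemma 1(a), outside a further event of probability $Ce^{-cm}$, the modulus of (14) is at most $C\sqrt m\,\|d\|\le2C\sqrt m\,|D|_*$. A union bound over the list and (15) give the first assertion of (3). Inequality (4) then follows from Lemma 2. $\square$

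### Proof of Theorem 3(ii)

We construct two random choices of $(f,\Sigma)$. The second filter recovers the signal under one of them and fits noise under the other. A large noise component of rank $N$ hides the difference in the recordings, while it is occasionally almost absent from $Y$. Put
$$\rho=\frac{(16\delta)^{-1/N}}{30\sqrt N},\qquad q=\frac{\rho^2}{64N^3}\ge cN^{-4}\delta^{-2/N}.$$
We show that no estimator satisfies (1) with $R_n=q\|\Sigma\|_{\rm op}/(200n)$ and probability at least $1-\delta$ for all $(f,\Sigma)$.

*The design.* There are $p$ groups, each made of two hubs and $J$ leaves. We will choose $p$ large, and then $J$ large. In metric $\lambda\in\{1,2\}$, the two hubs of a group are at distance $1$, and each leaf is at distance $3/2$ from hub $\lambda$ of its group. All other distances between distinct points equal $2$. These are metrics, since all nonzero distances lie in $[1,2]$. Filter $\lambda$ copies the response of hub $\lambda$ to the leaves of its group and exchanges the responses of the two hubs.

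*The two hypotheses.* Let $a=q/p$. Draw $u\sim\mathcal N(0,aI_p)$ and a $p\times N$ matrix $\Omega$ with $\mathcal N(0,\rho^2a)$ entries. For $r=0,\dots,N$, draw
$$W_r\sim\mathcal N(0,aI_p/100),\qquad\eta_r\sim\mathcal N(0,I_p),\qquad\gamma_r\sim\mathcal N(0,I_N).$$
All these draws are independent. Set $V_r=u\mathbf 1_{r=0}+W_r+\Omega\gamma_r$, and
$$X_r=100W_r+\eta_r\ \text{ under }\mathcal H_0,\qquad X_r=u\mathbf 1_{r=0}+\eta_r\ \text{ under }\mathcal H_1 .$$
The index $r=0$ produces $Y$, and $r\ge1$ produces $Z_r$, as follows. In group $i$, every leaf has value $X_{r,i}/\sqrt J$, hub 1 has value $0$, and hub 2 has value $V_{r,i}/\sqrt J$.

Given $(u,\Omega)$, each hypothesis is an instance of the Gaussian model with $N$ recordings. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so
$$\|\Sigma\|_{\rm op}\le1+100a+\big(a/100+\|\Omega\|_{\rm op}^2\big)/J .$$

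*A rare event.* For $r\ge1$, let $h_r$ be the distance from $\gamma_r$ to the span of the other vectors among $\gamma_1,\dots,\gamma_N$. Each $h_r$ is distributed as $|\mathcal N(0,1)|$. Define
$$\mathcal E=\big\{\rho\|\gamma_0\|\le1/10\big\}\cap\big\{h_r\ge1/(2N)\text{ for all }r\ge1\big\}.$$
The second event has probability at least $1/2$, by a union bound. The first occurs if every coordinate of $\gamma_0$ has modulus at most $3(16\delta)^{1/N}$, a number smaller than one. Since $\mathbb P(|\mathcal N(0,1)|\le x)\ge x/3$ for $0\le x\le1$, it has probability at least $16\delta$. The two events are independent, so $\mathbb P(\mathcal E)\ge8\delta$.

From now on we condition on the matrix $\Gamma$ with rows $\gamma_0^\top,\dots,\gamma_N^\top$, and assume that $\mathcal E$ holds.

*The hypotheses are close.* For $i=1,\dots,p$, the pairs of vectors $x=(X_{r,i})_r$ and $w=(V_{r,i}/\sqrt a)_r$ are independent, identically distributed, centered and Gaussian. Let $e_0$ be the first basis vector of $\mathbb R^{N+1}$. Under both hypotheses, $w$ has covariance
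$$\Psi=e_0e_0^\top+I/100+\rho^2\Gamma\Gamma^\top .$$
The cross-covariance of $x$ and $w$ is $\sqrt a\,I$ under $\mathcal H_0$ and $\sqrt a\,e_0e_0^\top$ under $\mathcal H_1$. So the conditional means of $x$ given $w$ differ by $\sqrt a\,(I-e_0e_0^\top)\Psi^{-1}w$. Both conditional covariances are $I+O(a)$, uniformly in $\Gamma$, because $\Psi\succeq I/100$. The Kullback–Leibler divergence between the two laws of the whole sample is therefore
$$p\Big(\frac a2\sum_{r=1}^N(\Psi^{-1})_{rr}+O(a^2)\Big)=\frac q2\sum_{r=1}^N(\Psi^{-1})_{rr}+o(1)\qquad(p\to\infty).$$

For $z\in\mathbb R^{N+1}$ and $r\ge1$,
$$\rho h_r|z_r|\le\rho\Big\|\sum_{j\ge1}z_j\gamma_j\Big\|\le\rho\|\Gamma^\top z\|+|z_0|\le\sqrt{2z^\top\Psi z}.$$
Hence $(\Psi^{-1})_{rr}=\max_{z\ne0}z_r^2/(z^\top\Psi z)\le8N^2/\rho^2$, and the divergence is at most $1/16+o(1)$. For large $p$, Pinsker's inequality bounds the total variation distance by $1/4$. The two error probabilities of any test then sum to at least $3/4$.

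*The estimator provides a test.* On $\mathcal E$, the coordinates of $V_0-u$ are independent centered Gaussians of variance at most $a/50$. Choose $p$, and then $J$, so large that under either hypothesis, uniformly on $\mathcal E$, the following hold together with conditional probability at least $7/8$:
$$\|u\|^2\ge0.9q,\qquad\|V_0-u\|^2\le\frac q{40},\qquad\frac{\|u\|^2+\|V_0\|^2}{J}\le\frac q{200},\qquad\|\Sigma\|_{\rm op}\le2 .$$
The third quantity is the squared error of either filter on the hubs. On the leaves, filter 1 makes no error under $\mathcal H_0$, and filter 2 has squared error $\|V_0-u\|^2$ under $\mathcal H_1$. If (1) also holds, then
$$\|\hat f-f\|^2\le\frac q{40}+\frac q{200}+\frac q{100}=\frac q{25}.$$
Moreover, $\|f\|^2\le q/200$ under $\mathcal H_0$, whereas $\|f\|^2\ge0.9q$ under $\mathcal H_1$. The test that chooses $\mathcal H_1$ when $\|\hat f\|^2>q/4$ is then correct.

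It follows that the conditional probabilities that (1) fails under the two hypotheses sum to at least $3/4-2/8=1/2$. The unconditional probabilities sum to at least $4\delta$. So under one hypothesis, and for some value of $(u,\Omega)$, inequality (1) fails with probability greater than $\delta$. $\square$

### Proof of Proposition 1

Lemma 2 applies with $e_\mu=\langle Y-f,\hat f_\mu\rangle-\langle Z,A_\mu Z\rangle$. Fix an ordered pair $(\lambda,\mu)$, and let $B=A_\mu-A_\lambda$ and $b=b_\mu-b_\lambda$. Put
$$D'=BY'+b,\qquad D''=BY''+b,\qquad\bar D=Bf+b,$$
$$D=(D'+D'')/2=\hat f_\mu-\hat f_\lambda,\qquad V=(D'-D'')/2 .$$
Direct expansion gives
$$e_\mu-e_\lambda=\tfrac12\big(\langle\xi',D''\rangle+\langle\xi'',D'\rangle\big),$$
$$\|V\|^2-\|D\|^2=-\|\bar D\|^2-\langle\xi',B^\top\bar D\rangle-\langle\xi'',B^\top D'\rangle .$$
Each of the four inner products pairs a noise vector with a vector independent of it. Let $t=\nu\sqrt{2\log(4M^2/\delta)}$. By Chernoff's bound, with probability at least $1-\delta$ and for all pairs, each of them, taken with its sign above, is at most $t$ times the norm of that second vector.

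Since $\|D'\|$ and $\|D''\|$ are at most $\|D\|+\|V\|$, this yields
$$e_\mu-e_\lambda\le t\big(\|D\|+\|V\|\big),\qquad\|V\|^2-\|D\|^2\le\frac{\phi^2t^2}4+\phi t\big(\|D\|+\|V\|\big).$$
The second inequality implies $\|V\|\le\|D\|+3\phi t/2$. Therefore
$$2(e_\mu-e_\lambda)-\tfrac12\|D\|^2\le4t\|D\|-\tfrac12\|D\|^2+3\phi t^2\le(8+3\phi)t^2,$$
and Lemma 2 completes the proof. $\square$
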